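\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\pagestyle{headings}

\title{Preventing persistence in strategic contention when the number of players is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study selfish contention resolution with acknowledgment feedback. Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis asked how much power a protocol needs in order to deter a \emph{persistent} player, who transmits in every slot, and gave an age-based protocol that does so for three players. We answer their question for protocols that are not told the number $n$ of players.

Suppose that, for all large $n$, persistence may reduce a player's expected latency by a factor of at most $R$. For age-based protocols there is a sharp threshold at $R=e$. If $R>e$, polynomial latency is possible, and the infimum of the achievable exponents is the solution $K$ of $(1-1/K)^{-K}=R$. If $1\le R\le e$, the best latency bound valid for all large $n$ is $e^{\Theta(\sqrt n)}$. For $R>1$ and $n\ge3$, the matching protocols bound the gain from every deviation by $R$.

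A single bit of memory, added to the clock, removes this barrier. For every $\varepsilon>0$ we give one protocol with linear expected latency such that, for all $n\ge3$, every deadline deviation has infinite expected latency and no deviation gains more than a factor $1+\varepsilon$.
\end{abstract}

\section{Introduction}

In \emph{contention resolution}, $n$ users share a slotted channel and each has one packet to send. A packet gets through only in a slot where nobody else transmits, so a protocol must ask users to hold back. A selfish user may refuse. The simplest way to refuse is to be \emph{persistent}, that is, to transmit in every slot until she succeeds.

Fiat, Mansour and Nadav~\cite{FMN} modeled this as a game in which every player minimizes her expected latency and everybody hears the outcome of every slot. Christodoulou et al.~\cite{ESA} studied the same game for \emph{acknowledgment-based} protocols, where a player learns only the fate of her own transmissions. The simplest of these are the \emph{age-based} protocols, which transmit in slot $t$ with a prescribed probability $p_t$. By~\cite{ESA}, an age-based protocol with finite expected latency is never an exact equilibrium.

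This led the same authors~\cite{SAGT} to ask what resources, and in particular how much memory, a protocol needs just to deter persistence. They gave an age-based protocol for three players that has finite expected latency. Against it, every \emph{deadline} protocol (one that is persistent from some fixed time on) has infinite expected latency.

These works assume that $n$ is known. Backoff protocols, however, are used precisely because the number of contenders is not known. For obedient users this ignorance costs only a constant factor~\cite{BFHKL,FMM}. We determine what it costs when persistence has to be deterred.

\subsection{Our Contribution}

Call a protocol \emph{oblivious} if all players use the same rule and the rule does not depend on $n$. Let $L(n)$ be a player's expected latency when all $n$ players follow it. The protocol is \emph{$R$-resistant} for $n$ players if persistence reduces this latency by a factor of at most $R$. The case $R=1$ is that of \emph{preventing persistence}. The protocol is an \emph{$R$-equilibrium} if the same holds for every deviation, even by a player who knows $n$. All expectations are taken at the start of the game, and $L(n)$ is required to be finite.

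The function $(1-1/K)^{-K}$ decreases from $\infty$ to $e$ on $(1,\infty)$. For $R>e$, let $K(R)$ be the point at which it equals $R$. For example, $K(4)=2$ and $K(27/8)=3$. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $R\ge1$, and let an oblivious age-based protocol be $R$-resistant for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $R>e$, then $\limsup_{n\to\infty}\ln L(n)/\ln n\ge K(R)$.
\item[(b)] If $R\le e$, then $L(n)\ge e^{c\sqrt n}$ for infinitely many $n$. If $R=1$, this holds for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

The sequence $(p_t)$ is arbitrary here. It may, for instance, contain long blocks of forced collisions like those in~\cite{SAGT}. Both parts of the theorem are tight.

\begin{theorem}\label{thm:upper}
There are oblivious age-based protocols with the following guarantees.
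\begin{enumerate}
\item[(a)] For each $R>e$ and $K>K(R)$, a protocol with $L(n)=O(n^K)$ that is an $R$-equilibrium for all $n\ge3$.
\item[(b)] A protocol with $L(n)=e^{O(\sqrt n)}$ that prevents persistence for all $n\ge2$.
\item[(c)] For each $R>1$, a protocol with $L(n)=e^{O(\sqrt n)}$ that is an $R$-equilibrium for all $n\ge3$.
\end{enumerate}
\end{theorem}

Informally, $e$ arises as follows. On a time scale of $n^K$, idle slots begin to appear when the contention $np_t$ falls to $K\ln n$. There are enough successful slots for everybody only when it falls to $(K-1)\ln n$. So a persistent player among $n$ finishes at about the same time as an obedient population of size $(1-1/K)n$, and she gains a factor $(1-1/K)^{-K}$. The main work is to show that rare but very long punishments cannot offset this gain unless the latency reaches $e^{\Omega(\sqrt n)}$.

Next we allow each player to remember one bit besides the time, namely whether she has ever been quiet.

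\begin{theorem}\label{thm:bit}
For each $\varepsilon\in(0,1]$ there is an oblivious acknowledgment-based protocol, using the time and one bit of memory, such that for all $n\ge3$:
\begin{enumerate}
\item[(a)] $L(n)=O(n/\varepsilon+1/\varepsilon^2)$;
\item[(b)] a player who switches to any deadline protocol has infinite expected latency;
\item[(c)] the protocol is a $(1+\varepsilon)$-equilibrium.
\end{enumerate}
Conversely, every oblivious acknowledgment-based protocol that is a $(1+\varepsilon)$-equilibrium for all large $n$ has $\limsup_n L(n)/n\ge1/(6\varepsilon)$.
\end{theorem}

Thus the optimal latency at which an oblivious protocol prevents persistence is $e^{\Theta(\sqrt n)}$ with a clock alone, and $\Theta(n)$ with one more bit. We leave open whether an oblivious acknowledgment-based protocol with finite latency can be an exact equilibrium for all large $n$.

\subsection{Other Related Work}

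With ternary feedback and known $n$, Fiat et al.~\cite{FMN} gave an equilibrium in which $k$ pending players transmit with probability $\Theta(1/\sqrt k)$. Using a deadline, they also gave one that finishes in linear time with high probability. The same scale $1/\sqrt n$ appears in our protocol for Theorem~\ref{thm:upper}(b). For acknowledgment feedback, \cite{ESA} contains a two-player equilibrium that remembers the previous action. For larger known $n$ it contains an equilibrium that is fast with high probability but has infinite expected latency. Transmission costs are treated in~\cite{CLP} and multiple channels in~\cite{CMS}.

Chionas et al.~\cite{CCKK} let an adversary choose the participants from a fixed set of agents. They use deterministic protocols and a different solution concept, adversarial equilibrium.

For obedient users and unknown $n$, monotone backoff rules, including polynomial ones, are analyzed in~\cite{BFHKL}, and linear-time protocols appear in~\cite{BFHKL,FMM}. Cai et al.~\cite{Cai} give tight bounds for memoryless protocols with local clocks and adversarial arrivals. Their lower bounds, like ours, must control how early departures speed up later ones.

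The idea of punishing a deviator through a divergent expectation is taken from~\cite{SAGT}. Slots of forced collisions are used in~\cite{FMN,ESA,SAGT}. The deviation behind the last statement of Theorem~\ref{thm:bit} is a form of the Sybil attack~\cite{Douceur}.

\section{Model}

\noindent\textbf{Game Structure.} There are $n$ players and slots $t=1,2,\ldots$. All players are \emph{pending} at the start. In each slot, every pending player transmits or stays quiet. A player who is the only one to transmit succeeds and leaves. Otherwise nobody leaves. A player observes nothing but her own success. The slot in which she succeeds is her \emph{latency}. We single out one player, Alice, and denote her latency by $T$.

\smallskip
\noindent\textbf{Transmission protocols.} An \emph{acknowledgment-based} protocol gives the probability of transmitting in slot $t$ as a function of $t$ and the player's own earlier actions. Players randomize independently. A pending player has seen only failures, so we may assume that she draws an infinite $0/1$ \emph{sequence} of actions in advance and follows it until she leaves.

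The protocol is \emph{age-based} if the probability is a number $p_t$ that depends only on $t$. We then write $q_t=1-p_t$. It is a \emph{deadline protocol} if, for some $t_0$, it always transmits in all slots $t\ge t_0$. The persistent protocol has $t_0=1$.

\smallskip
\noindent\textbf{Individual utility.} Fix an oblivious protocol and let the $n-1$ players other than Alice follow it. We write $L(n)$ for $\E[T]$ when Alice follows it too, and $D(n)$ for $\E[T]$ when she is persistent. We write $B(n)$ for the infimum of $\E[T]$ over all her acknowledgment-based protocols. Thus $B(n)\le\min\{L(n),D(n)\}$.

If everybody follows the protocol and $Z_t$ players are pending after slot $t$, then by symmetry
\begin{equation}\label{eq:sym}
\Pr(T>t)=\E[Z_t]/n,\qquad L(n)=\sum_{t\ge0}\E[Z_t]/n .
\end{equation}
The next lemma is proved in Appendix~\ref{app:mono}.

\begin{lemma}\label{lem:mono}
For every oblivious protocol, $L$ is non-decreasing and $L(n)\ge(n+1)/2$.
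\end{lemma}

\noindent\textbf{Equilibria.} A protocol with $L(n)<\infty$ is \emph{$R$-resistant} for $n$ players if $L(n)\le R\,D(n)$. It is an \emph{$R$-equilibrium} for $n$ players if $L(n)\le R\,B(n)$. These are ex ante conditions, whereas the exact equilibria of~\cite{ESA,SAGT} are required to hold after every history.

To \emph{delay} a protocol by $d$ is to precede it with $d$ slots in which everybody transmits. For $n\ge3$ these slots are collisions whatever Alice does, so $L(n)$ and $B(n)$ both increase by $d$. Taking $d$ large gives the following.

\begin{lemma}\label{lem:delay}
Let $R>1$. If a protocol is an $R$-equilibrium for all large $n$, then some delay of it is an $R$-equilibrium for all $n\ge3$.
\end{lemma}

\section{Lower bounds for age-based protocols}

In this section we prove Theorem~\ref{thm:lower}. Fix an age-based protocol. We bound $D(m)$ in terms of the values of $L$ at other population sizes, mostly smaller than $m$. Resistance then becomes a recurrence for $L$.

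\subsection{Expected latency for a persistent player}

For a given $m\ge2$, put
\[
a_s=q_s^{m-1},\qquad Q(t)=\prod_{s\le t}(1-a_s).
\]
Nobody can leave before a persistent Alice does, so $D(m)=\sum_{t\ge0}Q(t)$. The tail of this sum is controlled by a population twice as large.

\begin{lemma}\label{lem:tail}
If $\ln L(2m)\le h<\infty$ and $H=e^{4h}$, then $\sum_{t\ge H}Q(t)\le1$.
\end{lemma}
\begin{proof}
With $2m$ pending players, slot $s$ is a success with probability
\[
2mp_sq_s^m\,a_s\le(2/e)a_s\le\tfrac34a_s .
\]
Let $S(t)=\Pr(T>t)$ in the game with $2m$ obedient players. Then $S(t)\ge\prod_{s\le t}(1-\frac34a_s)\ge Q(t)^{3/4}$. Markov's inequality gives $S(t)\le e^{-3h}$ for $t\ge H$. Hence
\[
\sum_{t\ge H}Q(t)\le\sum_{t\ge H}S(t)^{4/3}\le e^{-h}L(2m)\le1 .
\]
\qed
\end{proof}

\begin{remark}
The proof also gives $D(m)\le L(2m)$. So an age-based protocol that makes persistence infinitely costly for $m$ players, as that of~\cite{SAGT} does for $m=3$, has infinite expected latency for $2m$ obedient players.
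\end{remark}

\subsection{Expected latency when all players use the protocol}

The next lemma bounds the successes of an obedient population in terms of the persistent player's probabilities $a_s$.

\begin{lemma}\label{lem:marks}
Let $2\le k\le m$ and $\theta=(k-1)/(m-1)$. Suppose that $\theta\ln X\ge1$ and $w\ge4X^{1-\theta}\ln X$. Mark each slot $s$ independently with probability
\[
\min\{1,\ w\max(a_s,1/X)\},
\]
and let $M_t$ be the number of marks in slots $1,\ldots,t$. For $1\le j\le m$, the game with $k+j$ obedient players can be coupled with the marks so that $Z_t\ge k+j-M_t$ whenever $M_t\le j$.
\end{lemma}
\begin{proof}
Suppose that between $k$ and $2m$ players are pending at slot $s$. If $a_s=0$, the slot is a collision. Otherwise $p_s\le\ln(1/a_s)/(m-1)$, so the probability of a success is at most
\[
2mp_sq_s^{k-1}\le4a_s^\theta\ln(1/a_s).
\]
For $a_s\ge1/X$ this is at most $wa_s$. For $a_s<1/X$ it is at most $w/X$, because $x^\theta\ln(1/x)$ increases on $(0,e^{-1/\theta}]$.

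We can therefore couple the two processes so that, while at least $k$ players are pending, successes occur only in marked slots. The claim follows by induction on $t$. \qed
\end{proof}

We use this coupling twice. The first use loses almost nothing in the factor $R$, but it is informative only when $\ln L$ is well below $m^{1/3}$.

\begin{lemma}\label{lem:step}
Fix $R\ge1$ and $\lambda\in(0,1)$. There is a constant $C$ such that the following holds for all large $m$. If $L(m)\le R\,D(m)$, $h=\ln L(2m)<\infty$ and $\lambda m\le n\le m$, then
\[
L(n)\ \ge\ \Bigl(1-\frac{Ch^3L(m)^{1-n/m}}{m}\Bigr)\frac{L(m)}R .
\]
\end{lemma}
\begin{proof}
We have $h\ge\ln m$ by Lemma~\ref{lem:mono}. We may assume $h\le m$, since otherwise the bound is trivial. Let $t=\lfloor L(m)/R\rfloor-3$. Then
\[
(1-8R/m)\,L(m)/R\le t\le D(m)-3,\qquad \ln t\le h .
\]
We claim that $\sum_{s\le t}a_s\le4h$. If not, then $Q(t)\le e^{-4h}=1/H$. Splitting the sum for $D(m)$ at $t$ and at $H$, and using Lemma~\ref{lem:tail}, would give $D(m)\le t+2$.

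Apply Lemma~\ref{lem:marks} with $j=\lceil m/h\rceil$, $k=n-j$ and $X=t$. For large $m$ we have $\theta\ge\lambda/2$, so $\theta\ln X\ge1$. Also
\[
1-\theta=\frac{m-n+j}{m-1}\le1-\frac nm+\frac{j+1}{m-1}\le1-\frac nm+\frac4h ,
\]
so we may take $w=4e^4hL(m)^{1-n/m}$. By the claim, $\E[M_t]\le w(4h+1)$.

The fraction of the $n$ players who have left by slot $t$ is at most $M_t/j$. This follows from the coupling if $M_t\le j$, and is trivial otherwise. By~(\ref{eq:sym}), $\Pr(T\le t)\le w(4h+1)h/m$. The lemma follows from $L(n)\ge t\Pr(T>t)$. \qed
\end{proof}

The second use reaches up to $\sqrt m$. It compares a persistent player with an obedient player in a population of random size. That size is usually smaller than $m$, and its upper tail accounts for rare punishments.

\begin{lemma}\label{lem:walk}
There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $1\le R\le e$. Suppose that $h=\ln L(8N)\le c_0\sqrt N$, and that $L(m)\le R\,D(m)$ for all $m\in[N,4N]$. Then
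\[
L(2N)<R^{h/32}L(N).
\]
\end{lemma}
\begin{proof}
Since $h\ge\ln(4N)$, we may assume that $h$ is large. Set
\[
\Delta=\lceil128N/h\rceil,\quad H=e^{4h},\quad X=H^2,\quad w=C_0h,\quad W=2w,
\]
where $C_0$ is an absolute constant to be chosen now. For large $N$ we have $\Delta\le129(N-1)/h\le N/2$. For $m\in[N,4N]$ and $k=m-\Delta$, it follows that $1-\theta=\Delta/(m-1)\le129/h$. So $\theta\ln X\ge1$, and $X^{1-\theta}$ is bounded by an absolute constant. We fix $C_0$ so that Lemma~\ref{lem:marks} applies to all these $m$. With $c_0=(8C_0)^{-1/2}$ we get
\begin{equation}\label{eq:W}
W\le\frac N{4h},\qquad\mbox{and hence}\qquad W\le k,\quad 4W\le\Delta .
\end{equation}

\emph{Step 1: a random population.} Let $G$ be independent of the marks and geometric on $\{1,2,\ldots\}$ with mean $W$. For $m\in[N,4N]$, let $m'=\min\{m-\Delta+G,\,2m\}$. We show that
\begin{equation}\label{eq:walk}
D(m)\le\E[L(m')]-1 .
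\end{equation}

Consider $k+j$ obedient players, where $1\le j\le m$. While $M_t<j$, Lemma~\ref{lem:marks} gives
\[
\frac{Z_t}{k+j}\ \ge\ \frac k{k+M_t}\ \ge\ (1-1/k)^{M_t}.
\]
At the first $t$ with $M_t=j$, which is almost surely finite, we still have $Z_t\ge k$. At most one player leaves per slot. So from then on the terms $Z_t/(k+j)$ add up to at least $k^2/(4m)\ge m/16\ge6$. By~(\ref{eq:sym}),
\[
L(k+j)\ge6+\sum_{0\le t<H}\E\bigl[(1-1/k)^{M_t}\mathbf 1\{M_t<j\}\bigr].
\]
We use this with $j=G$ when $G\le m$, and we use $L(m')\ge6$ otherwise. We have $\Pr(G>i)=(1-1/W)^i$. By~(\ref{eq:W}), $\Pr(G>m)\le1/H$ and $(1-1/k)(1-1/W)\ge1-1/w$. Therefore
\[
\E[L(m')]\ge6+\sum_{0\le t<H}\Bigl(\E\bigl[(1-1/w)^{M_t}\bigr]-\frac1H\Bigr).
\]
The marks are independent, so for $t<H$,
\[
\E\bigl[(1-1/w)^{M_t}\bigr]\ge\prod_{s\le t}\bigl(1-\max(a_s,1/X)\bigr)\ge Q(t)-\frac tX\ge Q(t)-\frac1H .
\]
There are at most $2H$ terms, and $\sum_{t<H}Q(t)\ge D(m)-1$ by Lemma~\ref{lem:tail}. Hence $\E[L(m')]\ge6+(D(m)-1)-4$, which is~(\ref{eq:walk}).

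\smallskip
\emph{Step 2: a maximum principle.} For $0\le\beta\le1/(2W)$,
\[
\E[e^{\beta G}]=\frac1{1-W(1-e^{-\beta})}\le\frac1{1-\beta W}\le e^{2\beta W}.
\]
By~(\ref{eq:W}), it follows that $\E[e^{\beta(m'-m)}]\le e^{-\beta\Delta/2}$. Both $\beta_1=2(\ln R)/\Delta$ and $\beta_2=1/(2W)$ lie in the allowed range, and for both the last bound is at most $1/R$. So the function
\[
F(x)=L(N)\,e^{\beta_1(x-N+\Delta)}+L(8N)\,e^{\beta_2(x-4N)}
\]
satisfies $R\,\E[F(m')]\le F(m)$.

Let $\rho$ be the maximum of $L(x)/F(x)$ over the integers in $[N-\Delta,8N]$. This interval contains every value of $m'$. By~(\ref{eq:walk}),
\begin{equation}\label{eq:max}
L(m)\le R\,D(m)\le\rho F(m)-1\qquad\mbox{for all } m\in[N,4N].
\end{equation}
Thus the maximum is attained outside $[N,4N]$. There $L\le F$ by monotonicity of $L$, so $\rho\le1$.

The second term of $F(2N)$ is $e^{h-N/W}<1$. Taking $m=2N$ in~(\ref{eq:max}) therefore gives
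\[
L(2N)<R^{2N/\Delta+2}L(N)\le R^{h/64+2}L(N)\le R^{h/32}L(N).
\]
\qed
\end{proof}

For $R=1$ the conclusion of Lemma~\ref{lem:walk} contradicts Lemma~\ref{lem:mono}. So even a constant-factor uncertainty about $n$ is expensive.

\begin{corollary}\label{cor:local}
If $N\ge N_0$ and an age-based protocol prevents persistence for all $n\in[N,4N]$, then $L(8N)>e^{c_0\sqrt N}$.
\end{corollary}

\subsection{Infeasibility}

We first treat protocols with polynomial latency.

\begin{lemma}\label{lem:poly}
Suppose that the protocol is $R$-resistant for all large $n$, and that $\kappa=\limsup_n\ln L(n)/\ln n$ is finite. Then $\kappa>1$ and $R\ge(1-1/\kappa)^{-\kappa}>e$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}, $\kappa\ge1$. Fix $\lambda\in(1-1/\kappa,1)$ and apply Lemma~\ref{lem:step} with $n=\lceil\lambda m\rceil$. Here $h=O(\ln m)$ and $\kappa(1-\lambda)<1$, so
\[
L(m)\le(R+o(1))\,L(\lceil\lambda m\rceil).
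\]
Iterating $\ln m/\ln(1/\lambda)+O(1)$ times gives $\kappa\le\ln R/\ln(1/\lambda)$, that is, $R\ge\lambda^{-\kappa}$. Now let $\lambda$ decrease to $1-1/\kappa$. \qed
\end{proof}

Next we show that, when $R=e$, a latency below $e^{c\sqrt n}$ would have to be polynomial. Put $c=c_0/3$.

\begin{lemma}\label{lem:boot}
Suppose that, for all large $n$, the protocol is $e$-resistant and $L(n)\le e^{c\sqrt n}$. Then $\ln L(n)=O(\ln n)$.
\end{lemma}
\begin{proof}
Write $v(n)=\ln L(n)$ and $v_i=v(2^i)$. Lemma~\ref{lem:walk} with $N=2^{i-1}$ gives $v_i\le v_{i-1}+v_{i+2}/32$ for large $i$. The sums $y_i=\sum_{l\ge0}2^{-l}v_{i+l}$ are finite and satisfy $y_{i+2}\le4y_i$. Hence $y_i\le y_{i-1}+y_i/8$ for large $i$, and so $y_i=O((8/7)^i)$. Since $8/7<2^{1/4}$, we obtain
\begin{equation}\label{eq:quarter}
v(n)=O(n^{1/4}).
\end{equation}
We improve this twice by means of the following claim, in which $u=\ln m$.

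\smallskip
\emph{Claim.} Let $g(u)\le u$ and $\varphi(u)=\Omega(u)$, where $\ln\varphi$ is differentiable, increasing and concave. Suppose that, for large $m$,
\[
\frac{v(2m)^3e^{g(u)}}m=O(1/u)\qquad\mbox{and}\qquad(g(u)-1)\,(\ln\varphi)'(u)\ge1+\frac1{3\sqrt u}.
\]
Then $v(m)=O(\varphi(\ln m))$.

\smallskip
The ratio $v(m)/\varphi(\ln m)$ is bounded over those $m\ge2$ with $v(m)<2u$. So let $m$ be large with $v(m)\ge2u$, and put $n=\lceil(1-g(u)/v(m))\,m\rceil$. Since $v(m)\le m$,
\[
0<\frac{g(u)-1}{v(m)}\le1-\frac nm\le\frac{g(u)}{v(m)}\le\frac12 .
\]
In particular $L(m)^{1-n/m}\le e^{g(u)}$, so Lemma~\ref{lem:step} gives $v(n)\ge v(m)-1-O(1/u)$. Hence
\[
\ln\frac{v(m)}{v(n)}\le\frac{1+O(1/u)}{v(m)} .
\]
On the other hand, by concavity,
\[
\ln\frac{\varphi(\ln m)}{\varphi(\ln n)}\ge(\ln\varphi)'(u)\,\ln\frac mn\ge\frac{1+1/(3\sqrt u)}{v(m)} .
\]
So the ratio at $m$ is at most the ratio at $n<m$. The claim follows by induction.

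By~(\ref{eq:quarter}), the claim applies with $g(u)=u/5$ and $\varphi(u)=u^6$. This gives $v(m)=O(u^6)$. The claim then applies with $g(u)=u-19\ln u$ and $\varphi(u)=ue^{-1/\sqrt u}$, for which $(\ln\varphi)'(u)=(1+1/(2\sqrt u))/u$. This gives $v(m)=O(u)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Part (a) follows from Lemma~\ref{lem:poly}. If $R\le e$, the protocol is $e$-resistant for all large $n$. By Lemmas~\ref{lem:boot} and~\ref{lem:poly}, it cannot have $L(n)\le e^{c\sqrt n}$ for all large $n$. For $R=1$, apply Corollary~\ref{cor:local} with $N=\lfloor n/8\rfloor$ and use monotonicity. \qed
\end{proof}

\section{Age-based protocols that match the lower bounds}

\subsection{Polynomial decay}

\begin{theorem}\label{thm:polyprot}
Let $K>1$ and $p_t=t^{-1/K}$. Then, as $n\to\infty$,
\[
L(n)\le(1+o(1))\Bigl(\frac n{(K-1)\ln n}\Bigr)^K,\qquad B(n)\ge(1-o(1))\Bigl(\frac n{K\ln n}\Bigr)^K .
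\]
\end{theorem}
\begin{proof}
For fixed $\beta>0$, let $\tau=\lceil(n/(\beta\ln n))^K\rceil$. Then $np_\tau=\beta\ln n+o(1)$ and $q_\tau^{n}=(1+o(1))n^{-\beta}$.

First let $\beta>K$. At any position $t\le\tau$, the probability that fewer than two of the other players' sequences have a $1$ is at most
\[
(1+np_\tau)q_\tau^{n-2}=O(n^{-\beta}\ln n)=o(1/\tau).
\]
So with probability $1-o(1)$ the first $\tau$ slots are collisions, whatever Alice does. Letting $\beta$ decrease to $K$ gives the bound on $B(n)$.

Now let $\beta<K-1$ and let everybody obey. In a slot $t>\tau$, a pending Alice succeeds with probability at least $q_\tau^np_t$. For an integer $t=(1+x)\tau>\tau$, this gives
\[
\Pr(T>t)\le\exp\bigl(-\Gamma x(1+x)^{-1/K}\bigr),\qquad\Gamma=q_\tau^n\,\tau^{1-1/K}=n^{K-1-\beta-o(1)} .
\]
The bound is decreasing and integrable in $x$, and $\Gamma\to\infty$. By dominated convergence, $\sum_{t>\tau}\Pr(T>t)=o(\tau)$. So $L(n)\le(1+o(1))\tau$. Let $\beta$ increase to $K-1$. \qed
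\end{proof}

\subsection{Logarithmic decay}

For $A\ge2$, define the protocol ${\cal A}(A)$ by $p_1=1$ and $q_t=e^{-A/\ln t}$ for $t\ge2$. For $n\ge2$, put
\[
v=\sqrt{A(n-1)},\qquad\tau=e^v,\qquad a_t=q_t^{n-1}.
\]
For $t\ge2$ we have the identity
\begin{equation}\label{eq:at}
a_t=e^{-v^2/\ln t}=\frac t{\tau^2}\exp\Bigl(-\frac{(\ln t-v)^2}{\ln t}\Bigr).
\end{equation}
In particular, $a_t\le t/\tau^2$ for all $t$.

\begin{lemma}\label{lem:log}
As $v\to\infty$, uniformly in $A\ge2$ and $n\ge2$,
\[
D(n)\ge\bigl(\sqrt{\pi/2}-o(1)\bigr)\tau,\qquad L(n)\le\bigl(\sqrt{2/n}+\sqrt{2/A}+o(1)\bigr)\tau .
\]
\end{lemma}
\begin{proof}
For the first bound,
\[
D(n)\ge\sum_{t\le v\tau}\ \prod_{s\le t}(1-s/\tau^2)=(1+o(1))\,\tau\int_0^\infty e^{-x^2/2}\,dx .
\]

For the second, let $t_1=\lfloor v^4\tau\rfloor$, $p=p_{t_1}$ and $T'=\min(T,t_1)$. The number of pending players drops from $k$ to $k-1$ at most once, so
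\[
\sum_t\Pr(Z_{t-1}=k)\,kp_tq_t^{k-1}\le1 .
\]
For $t\le t_1$ we have $p_t\ge p$, and hence $a_t\le q_t^{k-1}(1-p)^{n-k}$. By~(\ref{eq:sym}),
\[
\E\Bigl[\sum_{t\le T'}a_t\Bigr]=\sum_{k=1}^n\sum_{t\le t_1}\Pr(Z_{t-1}=k)\,\frac kn\,a_t\le\sum_{k=1}^n\frac{(1-p)^{n-k}}{np}\le\frac1{np^2}.
\]
By~(\ref{eq:at}), $a_t=(1-o(1))t/\tau^2$ for $\tau/v^4\le t\le t_1$. Therefore
\[
\sum_{t\le T'}a_t\ge(1-o(1))\frac{T'^2}{2\tau^2}-o(1).
\]
The inequality $1-e^{-r}\ge r/(1+r)$ gives $1/p\le1+(\ln t_1)/A\le1+(1+o(1))\sqrt{n/A}$. Combining these bounds,
\[
\E[T']\le\sqrt{\E[T'^2]}\le\bigl(\sqrt{2/n}+\sqrt{2/A}+o(1)\bigr)\tau .
\]

It remains to bound $\E[T-T']$. For $s\ge\tau$ we have $a_s\ge1/\tau$ and $p_s\ge1/\ln s$. So for an integer $t=x\tau\ge t_1$ and large $v$,
\[
\Pr(T>t)\le\exp\Bigl(-\frac x{2(v+\ln x)}\Bigr)\le e^{-\sqrt x}.
\]
Summing over $t\ge t_1$ gives $\E[T-T']=o(\tau)$. \qed
\end{proof}

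Asymptotically, no deviation improves on this latency. The proof is in Appendix~\ref{app:dev}.

\begin{lemma}\label{lem:dev}
For fixed $A\ge2$ and $n\to\infty$, the protocol ${\cal A}(A)$ has $B(n)\ge(\sqrt{2/A}-o(1))\,\tau$.
\end{lemma}

\subsection{Feasibility}

\begin{proof}[of Theorem~\ref{thm:upper}]
If $K>K(R)$, the protocol of Theorem~\ref{thm:polyprot} has
\[
\limsup_n L(n)/B(n)\le(1-1/K)^{-K}<R .
\]
Lemma~\ref{lem:delay} now gives (a).

For ${\cal A}(A)$ and every $n\ge2$, we have $v\ge\sqrt A$ and $\sqrt{2/n}\le1<\sqrt{\pi/2}$. So if $A$ is a large enough constant, Lemma~\ref{lem:log} gives $L(n)<D(n)$ and $L(n)\le2e^{\sqrt{An}}$ for all $n\ge2$. This is (b).

For the same $A$, Lemmas~\ref{lem:log} and~\ref{lem:dev} give $L(n)/B(n)\to1$. Then (c) follows from Lemma~\ref{lem:delay}. \qed
\end{proof}

\begin{remark}
It is asked in~\cite{SAGT} whether an age-based protocol can prevent persistence without a counter. If only the persistent protocol has to be deterred, the answer is yes. For constant $p_t=p=1-q$ we have $D(n)=q^{1-n}$ and
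\[
L(n)=\frac1{np}\sum_{k=1}^nq^{1-k}\le\frac{D(n)}{np^2}.
\]
So $p=3/4$ works for all $n\ge2$. The latency is $e^{\Theta(n)}$. This is unavoidable for an oblivious protocol whose $p_t$ take finitely many values, since even the first success then takes expected time $e^{\Omega(n)}$.
\end{remark}

\section{A one-bit protocol that prevents persistence}

Let $b\ge32$ be an integer and let $\mu=b/8$. Under the protocol ${\cal B}(b)$, a pending player transmits in slot $t$ with probability
\[
\left\{\begin{array}{ll}
1,&\quad\mbox{if } t\le b,\\
1-1/t,&\quad\mbox{if $t>b$ and she has never been quiet,}\\
\mu/t,&\quad\mbox{otherwise.}
\end{array}\right.
\]
Let $U_i$ be the length of the initial run of $1$s in the sequence of player $i$. Then
\[
\Pr(U_i\ge t)=\min(1,b/t).
\]
We may therefore write $U_i=\lfloor b/\xi_i\rfloor$, where the $\xi_i$ are independent and uniform on $(0,1)$.

A persistent player has to outlast the longest run, whose mean is infinite. Obedient players need to wait only for the second longest, because the owner of the longest run then gets through. The second smallest $\xi$ of $m\ge2$ independent uniform variables has density $m(m-1)x(1-x)^{m-2}$, so
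\begin{equation}\label{eq:second}
\E[1/\xi]=m .
\end{equation}

\subsection{Expected latency for a deviating player}

\begin{lemma}\label{lem:bitdev}
Let $n\ge3$, and let the players other than Alice use ${\cal B}(b)$. Then $B(n)\ge b(n-1)$, and every deadline protocol gives Alice infinite expected latency.
\end{lemma}
\begin{proof}
Let $\xi$ be the second smallest $\xi_i$ among the other players. All slots up to $\lfloor b/\xi\rfloor$ are collisions, so $T\ge b/\xi$. The first claim follows from~(\ref{eq:second}).

Let Alice have deadline $t_0$, and let $1$ and $2$ be two other players. Suppose that $U_1\ge t_0$ and $U_2\ge t$, where $t\ge t_0$. Then player $2$ collides with player $1$ up to slot $t_0$, and with Alice from then up to slot $t$. Hence
\[
\Pr(T>t)\ge\min(1,b/t_0)\min(1,b/t),
\]
and the sum over $t$ diverges. \qed
\end{proof}

\subsection{Expected latency when all players use ${\cal B}(b)$}

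\begin{lemma}\label{lem:bitlat}
For all $n\ge2$, the protocol ${\cal B}(b)$ has $L(n)\le(b+130)n$.
\end{lemma}
\begin{proof}
Call the player with the smallest $\xi_i$ the leader. She may be Alice. Let $\xi$ be the second smallest of all the $\xi_i$, and put
\[
J=\lfloor b/\xi\rfloor,\qquad g=(1-\mu/J)^n .
\]
By~(\ref{eq:second}), $\E[J]\le bn$. Since $J\ge b$ and $J\ge b/(2\xi)$, we have $1/g\le e^{2\mu n/J}\le e^{n\xi/2}$. Therefore
\[
\E[1/g]\le\int_0^1n^2x\,e^{-(n-2)x}e^{nx/2}\,dx\le4e^2<30 .
\]

Condition on all the $\xi_i$. In each slot after $J$, the players other than the leader transmit independently, each with probability at most $\mu/J$. Let $\sigma$ be the first slot after $J$ by the end of which the leader has left or has been quiet. While her run lasts, she succeeds in each slot after $J$ with probability at least $g$. So the conditional mean of $\sigma$ is at most $J+1/g$, and $\E[\sigma]\le bn+30$.

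In a slot $t>\sigma$, every pending player transmits with probability $\mu/t$. A pending Alice then succeeds with probability at least $(\mu/t)(1-\mu/t)^n$.

For $\sigma<t\le2\mu n$ this probability is at least $g/(2n)$. So Alice spends at most $2n\,\E[1/g]\le60n$ such slots in expectation.

For $t>s=\max(\sigma,\lfloor2\mu n\rfloor)$ the probability is at least $\mu/(2t)$. Put $P_t=\prod_{i=s+1}^t(1-\mu/(2i))$. Then
\[
tP_t-(t+1)P_{t+1}=(\mu/2-1)P_t .
\]
Given the history up to $s$, the expected number of further slots is thus at most $\sum_{t\ge s}P_t\le s/(\mu/2-1)\le4s/\mu$, since $\mu\ge4$.

Adding the three contributions and using $b=8\mu$ gives
\[
L(n)\le(bn+30)+60n+\frac4\mu(10\mu n+30)\le bn+100n+60\le(b+130)n .
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bit}]
Take $b=\lceil130/\varepsilon\rceil$ and delay ${\cal B}(b)$ by $b^2$ slots. Parts (a) and (b) follow from Lemmas~\ref{lem:bitlat} and~\ref{lem:bitdev}. For (c), the same lemmas give, for all $n\ge3$,
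\[
\frac{L(n)}{B(n)}\le\frac{b^2+(b+130)n}{b^2+b(n-1)}=1+\frac{130n+b}{b(b+n-1)}\le1+\frac{130}b\le1+\varepsilon .
\]
The converse is proved in Appendix~\ref{app:sybil}. \qed
\end{proof}

The ratio in (c) is close to $1$ because most of the latency is a period of collisions that no deviation can shorten. The converse shows that a slowdown of order $1/\varepsilon$ cannot be avoided. If only deadline protocols have to be deterred, then ${\cal B}(32)$ suffices, and it has $L(n)\le162n$.

\appendix

\section{Proof of Lemma \ref{lem:mono}}\label{app:mono}

Finite latencies of different players are distinct positive integers. So the average latency is at least $(n+1)/2$.

For monotonicity, run the games with players $1,\ldots,n$ and with players $1,\ldots,n+1$ on the same sequences. We show by induction that the pending set of the first game is always contained in that of the second. Suppose this holds before some slot. A player who is pending in both games and transmits alone in the second also transmits alone in the first. So the containment holds after the slot. Hence Alice's latency in the first game is at most her latency in the second. \qed

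\section{Proof of Lemma \ref{lem:dev}}\label{app:dev}

Let $t_0=\lceil\tau/n\rceil$. Let $\cal E$ be the event that, at every position $t\le t_0$, at least two of the other players' sequences have a $1$. Position $1$ always has this property when $n\ge3$. Position $t\ge2$ fails with probability at most $nq_t^{n-2}\le nt/(q_2\tau^2)$. Hence $\Pr({\cal E})=1-O(1/n)$. On $\cal E$, nobody has left by slot $t_0$.

Let $r=A/\ln t_0$. Then $r\to0$ and $nr^2\to A$. For $t>t_0$ we have $q_t\ge e^{-r}$ and $p_t\le r$. Fix $\gamma\in(0,1)$ and put $\eta=2\gamma/A\le\gamma$. If $i$ of the other players have left by the end of slot $t$, define
\[
y_t=\eta\tau^2e^{-ri},\qquad
\Phi_t=\left\{\begin{array}{ll}\sqrt{t^2+y_t},&\quad\mbox{if } T>t,\\ T,&\quad\mbox{if } T\le t.\end{array}\right.
\]
We show that, for large $n$, $(\Phi_t)_{t\ge t_0}$ is a submartingale whatever protocol Alice uses.

Suppose that Alice is pending at the start of slot $t>t_0$ and that $i$ others have left. Write $y=y_{t-1}$ and $\Psi=\sqrt{t^2+y}$. If nobody leaves in this slot, then $\Phi_t=\Psi$, and
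\[
\Psi-\Phi_{t-1}=\frac{2t-1}{\Psi+\Phi_{t-1}}\ge\frac{t-1/2}\Psi .
\]
The probability that no other player transmits is $q_t^{n-1-i}\le e^{ri}t/\tau^2=\eta t/y$. The probability that exactly one does is at most $nre^r\eta t/y$.

If Alice transmits, only she can leave. Then the conditional mean of $\Psi-\Phi_t$ is at most
\[
\frac{\eta t}y(\Psi-t)=\frac{\eta t}{\Psi+t}\le\frac{\gamma t}\Psi .
\]
If she is quiet, a departure lowers the potential from $\Psi$ to $\sqrt{t^2+ye^{-r}}$. This is a drop of at most $rye^{r/2}/(2\Psi)$. So the conditional mean of $\Psi-\Phi_t$ is at most
\[
\frac{nr^2e^{3r/2}\eta}2\cdot\frac t\Psi=(\gamma+o(1))\frac t\Psi .
\]
For large $n$, both bounds are below $(t-1/2)/\Psi$ for every $t>t_0$. This proves the submartingale property.

We may assume that $\E[T]<\infty$. Since $\Phi_t\le T+\tau$ and $\Phi_t\to T$, dominated convergence gives
\[
\E[T]\ge\E[\Phi_{t_0}]\ge\Pr({\cal E})\sqrt\eta\,\tau .
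\]
Letting $\gamma$ increase to $1$ completes the proof. \qed

\section{A lower bound on the latency of approximate equilibria}\label{app:sybil}

We prove the last statement of Theorem~\ref{thm:bit}. In the $n$-player game, let Alice draw two independent sequences from the protocol and transmit whenever either has a $1$. Compare this with the obedient $(n+1)$-player game in which the two sequences belong to separate players, with latencies $T_1$ and $T_2$.

Until Alice succeeds, the remaining $n-1$ players behave identically in the two games. If one of the two separate players succeeds, then so does Alice. Hence
\[
B(n)\le\E[\min(T_1,T_2)]=L(n+1)-\tfrac12\E|T_1-T_2| .
\]
The ranks of these two players in the order of departure form a uniformly random pair from $\{1,\ldots,n+1\}$. So $\E|T_1-T_2|\ge(n+2)/3$. For all large $n$ we also have $B(n)\ge L(n)/(1+\varepsilon)\ge(1-\varepsilon)L(n)$. Thus
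\[
L(n+1)-L(n)\ge n/6-\varepsilon L(n).
\]
If $\limsup_nL(n)/n<1/(6\varepsilon)$, the right-hand side is $\Omega(n)$. Then $L(n)=\Omega(n^2)$, a contradiction. \qed

\end{document}
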